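# Boundary-Weighted Thompson Sampling Attains the Exact Minimax and Bayes Regret of Risk-Constrained Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-constrained multi-armed bandit (MAB), the player seeks the arm of least mean loss among those whose risk, such as the Conditional Value at Risk (CVaR), is at most a given threshold. Near the threshold, ordinary Thompson sampling can incur linear regret. We determine the best possible performance uniformly over instances, including the leading constants. With $K$ arms and horizon $n$, the minimax regret is asymptotic to $\sqrt{V(K-1)n\log n}$, where $V$ is the largest efficient variance for estimating the risk at the threshold. We also find the exact tradeoff between suboptimality and infeasibility regret, and the exact coefficient of $\log^2 n$ in the Bayes regret. Exact Thompson sampling attains all of these limits once its prior vanishes at a suitable rate on the infeasible side of the threshold. One prior gives both the minimax and the Bayes constant without knowledge of the horizon. The results cover smooth risk measures on bounded parameter sets of exponential families, including Gaussian CVaR with unknown means and variances. A second algorithm extends the minimax results to arbitrary bounded losses.

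## 1. Introduction

The MAB problem models a player who repeatedly selects one of $K$ arms and sees only the outcome of that arm. In many applications, a good average outcome is not enough. An investor may exclude portfolios with a large expected shortfall, and a physician may exclude treatments with severe side effects. The player must then learn both which arms are admissible and which admissible arm is best.

Such a constraint makes errors asymmetric. Playing an arm that barely violates it costs little. Rejecting an arm that barely satisfies it can cost a constant in every round. This paper computes the price of this asymmetry and shows that Thompson sampling (Thompson, 1933), with a suitable prior, pays no more than that price.

### 1.1. Related Work

Zhu and Tan (2020) analysed Thompson sampling under the mean-variance criterion. Baudry et al. (2021) proved its asymptotic optimality for CVaR with bounded rewards. Chang and Tan (2022) and Chang (2026) studied continuous risk functionals. These results concern a fixed instance and a continuous criterion, whereas a risk constraint makes the ranking of arms discontinuous.

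Without constraints, Audibert and Bubeck (2009) showed that the minimax regret has order $\sqrt{Kn}$, and Lai (1987) found the coefficient of $\log^2 n$ in the Bayes regret. Honda and Takemura (2014) showed that the optimality of Gaussian Thompson sampling depends on its prior. Johnson and Rossell (2010) used priors that vanish near a null hypothesis for Bayesian testing. Our prior is a one-sided relative of theirs.

Three papers are closest to ours. Kagrecha et al. (2020) introduced the problem and its three regrets, and proved instance-dependent bounds. Chang, Zhu and Tan (2020), our starting point, proposed CVaR-TS for Gaussian arms. They compared it with confidence-bound methods and asked for a theory covering general risk measures. Chen et al. (2022) studied a constraint on a mean cost and proved a worst-case bound with leading term $\sqrt{28Kn\log n}$. They observed that sampling the constraint causes linear regret when the best arm lies on the threshold, and so used confidence bounds to decide feasibility. To our knowledge, neither the exact minimax regret nor the exact Bayes regret was known for these problems.

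### 1.2. Contributions

- **Minimax regret:** We find its exact asymptotics. No policy combines sublinear worst-case suboptimality regret with $O(\sqrt n)$ worst-case infeasibility regret. We determine the tradeoff between the two for every polynomial budget.
- **Bayes regret:** We prove the constrained counterpart of Lai's theorem. Near-ties between arms carry his coefficient $1/2$, while the threshold carries the coefficient $3/4$.
- **BW-TS algorithm:** Boundary-weighted Thompson sampling attains all these limits. By contrast, Thompson sampling with the *true* prior can have Bayes regret $\Omega(\sqrt n)$.
- **Bounded losses:** We obtain the minimax constant and the tradeoff for CVaR without a parametric model, for any $K=o(n)$.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the bounds. Section 5 outlines the main argument and gives the nonparametric extension, and Section 6 concludes. Full proofs appear in the supplementary material.

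## 2. Problem formulation

**Definition 1.** For $\alpha\in(0,1)$, the CVaR of a loss $X$ is (Rockafellar and Uryasev, 2000)
$$c_\alpha(X)=\min_v\Big\{v+\frac{\mathbb E(X-v)^+}{1-\alpha}\Big\}.$$

For $X\sim\mathcal N(\mu,\sigma^2)$ this equals $\mu+c_\alpha^*\sigma$, where $c_\alpha^*$ is the CVaR of a standard Gaussian. Chang, Zhu and Tan (2020) use a formula with an additional factor $\alpha/(1-\alpha)$ on $\mu$. Either expression fits the following model.

Observations come from a minimal $d$-dimensional exponential family with densities $\exp(\langle\theta,\phi(x)\rangle-\Psi(\theta))$ and Fisher information $I=\nabla^2\Psi$. An arm with parameter $\theta$ has mean loss $\mu(\theta)$ and risk $\rho(\theta)$. The threshold $\tau$ is known.

**Assumption 1.**

1. The parameter set $\Omega$ is bounded, open and convex. Its closure lies in the interior of the natural parameter space.
2. The functions $\mu,\rho$ are $C^2$ near $\overline\Omega$, with linearly independent gradients on $\overline\Omega$.
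3. The arms lie in an open set $\Theta$ with $\overline\Theta\subset\Omega$. The set $\Theta\cap\{\rho=\tau\}$ is nonempty and dense in $\overline\Theta\cap\{\rho=\tau\}$.

For $f\in\{\mu,\rho\}$, define the efficient variances
$$V_f=\nabla f^\top I^{-1}\nabla f,\qquad V=\sup\{V_\rho(\theta):\theta\in\Theta,\ \rho(\theta)=\tau\}.$$

For Gaussian arms, take $\Theta$ and $\Omega$ to be nested rectangles in $(\mu,\sigma)$ that cross the threshold and stay away from $\sigma=0$. Such rectangles are convex in the natural parameters. Any smooth risk $\rho=\mu+g(\sigma)$ with $g'>0$ is allowed, and $V_\rho=\sigma^2(1+g'(\sigma)^2/2)$. This covers mean-variance, entropic risk and CVaR. For CVaR,
$$V=\sigma_\tau^2\Big(1+\frac{(c_\alpha^*)^2}{2}\Big),$$
where $\sigma_\tau$ is the supremum of $\sigma$ over $\Theta\cap\{\rho=\tau\}$.

**Definition 2** (Kagrecha et al., 2020). Let $F=\{\theta\in\Omega:\rho(\theta)\le\tau\}$. An instance $\nu=(\theta_1,\dots,\theta_K)$, with $K\ge2$, is *feasible* if some arm lies in $F$. Write $\mu_i=\mu(\theta_i)$ and $\rho_i=\rho(\theta_i)$, and label an optimal arm as arm 1.

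- In a feasible instance, an optimal arm minimises $\mu_i$ among feasible arms. A feasible arm has gap $\Delta_i=\mu_i-\mu_1$ and is *suboptimal* if $\Delta_i>0$. An infeasible arm has gap $\Delta_i=\rho_i-\tau$ and is a *deceiver* if $\mu_i\le\mu_1$.
- In an infeasible instance, an optimal arm minimises $\rho_i$, and $\Delta_i=\rho_i-\rho_1$.

**Definition 3.** Let $T_{i,n}$ count the pulls of arm $i$ in $n$ rounds. In a feasible instance, the *suboptimality regret* $\mathcal R_n^{\rm sub}$ and the *infeasibility regret* $\mathcal R_n^{\rm inf}$ are the sums of $\Delta_i\mathbb E T_{i,n}$ over feasible and infeasible arms respectively. In an infeasible instance, the *risk regret* $\mathcal R_n^{\rm risk}$ is the sum over all arms. Each regret is zero on the other kind of instance. Their total is $\mathcal R_n$.

**Definition 4.** Let $q$ be a continuous probability density on $\Omega^K$ that vanishes outside $\Theta^K$. The *Bayes regret* is $\mathcal B_n=\int\mathcal R_n(\nu)q(\nu)\,d\nu$. Define variance-weighted gap densities by
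$$h_{\rm sub}(x)\,dx=\mathbb E_q\sum_{i\text{ suboptimal}}V_\mu(\theta_i)\mathbf 1\{\Delta_i\in dx\},$$
$$h_{\rm inf}(x)\,dx=\mathbb E_q\sum_{i\text{ deceiver}}V_\rho(\theta_i)\mathbf 1\{\Delta_i\in dx\}.$$
Define $h_{\rm risk}$ in the same way, using $V_\rho$ and the non-optimal arms of infeasible instances. These densities have bounded continuous versions on $[0,\infty)$ (Appendix B). Set
$$\Lambda(q)=\tfrac12h_{\rm sub}(0)+\tfrac34h_{\rm inf}(0)+\tfrac12h_{\rm risk}(0).$$

## 3. The BW-TS Algorithm

BW-TS keeps the selection rule of CVaR-TS but samples from the exact posterior of a reweighted prior. Fix $\gamma\in(0,1]$, put $b=2d+1$, and define
$$\psi(x)=\begin{cases}x^\gamma/\log^b(e/x),&0<x\le1,\\ 1,&\text{otherwise,}\end{cases}\qquad w(\theta)=\psi(\rho(\theta)-\tau).$$
Let $p_0$ be any density on $\Omega$ that is bounded above and away from zero. Each arm receives the independent prior
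$$\Pi(d\theta)\propto w(\theta)p_0(\theta)\,d\theta.$$
For $\gamma=1$, the weight of a barely infeasible parameter is, up to a logarithm, the cost of playing it.

**Algorithm 1: Boundary-Weighted Thompson Sampling (BW-TS).** In each round:

1. Independently sample $\tilde\theta_i$ from the posterior of each arm $i$.
2. If some sample is feasible, play the arm of least $\mu(\tilde\theta_i)$ among those with feasible samples.
3. Otherwise, play the arm of least $\rho(\tilde\theta_i)$.
4. Update the posterior of the played arm.

Step 1 can be implemented by rejection. Draw from the posterior under $p_0$, accept with probability $w(\theta)$, and repeat until a draw is accepted. For Gaussian arms, $p_0$ may be a truncated Normal-Gamma prior. The algorithm does not use $n$, $\Theta$ or $q$.

## 4. Regret Bounds of BW-TS and Lower Bounds

In this section Assumption 1 holds, $K$ is fixed, and suprema range over $\nu\in\Theta^K$.

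**Theorem 1.** For every $\gamma\in(0,1]$, BW-TS satisfies
$$\sup_\nu\mathcal R_n^{\rm sub}=O(n^{1-\gamma/2}),$$
$$\sup_\nu\max\{\mathcal R_n^{\rm inf},\mathcal R_n^{\rm risk}\}\le(1+o(1))\sqrt{\gamma V(K-1)n\log n}.$$

**Theorem 2.** For $\gamma=1$ and every $q$ as in Definition 4, BW-TS satisfies
$$\mathcal B_n\le(\Lambda(q)+o(1))\log^2n.$$

**Remark 1.** The density $q$ may make the arms dependent. BW-TS uses the same independent priors for every $q$.

The reweighting preserves the usual fixed-instance guarantee. Fix $\bar\mu>\max_{\overline\Omega}\mu$, and define the score
$$u(\theta)=\begin{cases}\mu(\theta),&\rho(\theta)\le\tau,\\ \bar\mu+\rho(\theta)-\tau,&\rho(\theta)>\tau.\end{cases}$$
BW-TS plays the arm whose sample has the least score.

**Theorem 3.** Fix an instance with $\rho_1\ne\tau$. For every $\gamma\in(0,1]$ and every non-optimal arm $i$,
$$\limsup_{n\to\infty}\frac{\mathbb E T_{i,n}}{\log n}\le\frac1{\mathcal K_i},\qquad \mathcal K_i=\min\{\mathrm{KL}(\theta_i,\theta):\theta\in\overline\Omega,\ u(\theta)\le u(\theta_1)\}.$$

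**Remark 2.** This is the lower-bound constant of Burnetas and Katehakis (1996) and Kagrecha et al. (2020) whenever strictly better parameters of $\Omega$ are dense in the set being minimised over. That holds for Gaussian CVaR on a rectangle.

**Theorem 4 (Lower Bounds).** Consider any sequence of policies, which may depend on $n$, $\Theta$ and $q$.

1. Suppose $\sup_\nu\mathcal R_n^{\rm sub}=O(ne^{-\lambda_n})$, where $\lambda_n\to\infty$ and $\lambda_n=o(n)$. Then each of $\sup_\nu\mathcal R_n^{\rm inf}$ and $\sup_\nu\mathcal R_n^{\rm risk}$ is at least
$$(1-o(1))\sqrt{2V(K-1)n\lambda_n}.$$
2. For every $q$ as in Definition 4, $\mathcal B_n\ge(\Lambda(q)-o(1))\log^2n$.

**Corollary 1.** Taking infima over all policies $\pi$,
$$\boxed{\ \inf_\pi\sup_\nu\mathcal R_n\sim\sqrt{V(K-1)n\log n},\qquad \frac{\inf_\pi\mathcal B_n}{\log^2n}\to\Lambda(q).\ }$$
BW-TS with $\gamma=1$ attains both limits.

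*Proof.* The regrets $\mathcal R_n^{\rm inf}$ and $\mathcal R_n^{\rm risk}$ are never both positive, so Theorems 1 and 2 give the upper bounds. Any policy with worst-case regret $O(\sqrt{n\log n})$ satisfies the hypothesis of Theorem 4(1) with $\lambda_n=\frac12\log(n/\log n)$. Theorem 4(2) gives the Bayes lower bound. ∎

**Remark 3.** Taking $\lambda_n=(\gamma/2)\log n$ shows that Theorem 1 is sharp for every $\gamma$. Varying the prior therefore traces the optimal tradeoff.

**Remark 4.** The lower bound also applies to the regret of Chen et al. (2022), which dominates ours on feasible instances. Their model contains independent Bernoulli rewards and costs, which satisfy Assumption 1. The factor $\sqrt{\log n}$ in their bound is thus necessary.

**Remark 5.** For $K=2$, the proof of Theorem 4(1) uses the suboptimality regret of only one fixed instance. A policy with subpolynomial regret on *every* instance therefore has worst-case regret at least $(1-o(1))\sqrt{2Vn\log n}$. In this case, no policy attaining the minimax constant can satisfy Theorem 3 without an exception at the threshold.

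Without the reweighting, both uniform guarantees fail by a polynomial factor.

**Proposition 1.** Let $\nu^\circ\in\Theta^K$ have $\rho_1=\tau$, and $\rho_j<\tau$, $\mu_j>\mu_1$ for all $j\ge2$. Run Algorithm 1 with any bounded prior densities on $\Omega$, each bounded away from zero near the corresponding arm of $\nu^\circ$. Then $\mathcal R_n^{\rm sub}(\nu^\circ)=\Omega(n)$. If $q(\nu^\circ)>0$, then $\mathcal B_n=\Omega(\sqrt n)$.

The first claim is the failure noted by Chen et al. (2022). The second holds even when $q$ is a product density and the algorithm uses $q$ itself. Table 1 collects the comparisons.

| Setting and policy | Worst-case regret | Bayes regret |
|---|---|---|
| No constraint, best policy | $\Theta(\sqrt{Kn})$ | $\Theta(\log^2n)$ |
| Constraint, unweighted Thompson sampling | $\Theta(n)$ | $\Omega(\sqrt n)$ |
| Constraint, BW-TS with $\gamma=1$ (optimal) | $\sim\sqrt{V(K-1)n\log n}$ | $\sim\Lambda(q)\log^2n$ |

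*Table 1. Regret rates, for $q$ positive on $\Theta^K$.*

## 5. Proof Outline of Theorem 1 and Extensions

Generate an i.i.d. sequence of observations for each arm in advance. Let $\Pi_{i,s}$ be the posterior of arm $i$ after its first $s$ observations. Let $N_i(D)$ count the rounds up to $n$ in which arm $i$ is played with its sample in $D$. For a sublevel set $A=\{u\le y\}\subset\Omega$ of positive prior mass, put
$$O_s(D)=\frac{\Pi_{1,s}(D)}{\Pi_{1,s}(A)},\qquad U(D)=\mathbb E\min\Big\{n,\sum_{s=0}^{n-1}O_s(D)\Big\}.$$
We use a truncated form of the decomposition of Agrawal and Goyal (2013).

**Lemma 1.** For $i\ne1$, $\ \mathbb E T_{i,n}\le\mathbb E N_i(A)+U(A^c)$.

*Proof.* If arm $i$ is played with its sample outside $A$, then all samples lie outside $A$. Condition on all observation sequences. Consider the rounds in which arm 1 has $s$ observations and all other samples lie outside $A$. In each such round, arm 1 samples inside $A$ with probability $\Pi_{1,s}(A)$, and is then played. The expected number of failures before this happens is at most $O_s(A^c)$. Sum over $s$, and note that the total count is also at most $n$. ∎

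The constant arises as follows. After $s$ pulls, a deceiver with small gap $x$ has posterior odds of infeasibility of about $x^\gamma\exp(sx^2/2V)$. It is effectively discarded when these odds reach $n/s$. For $x$ near $n^{-1/2}$, this takes about $\gamma V\log n/x^2$ pulls. Sharing $n$ rounds among $K-1$ deceivers gives the constant in Theorem 1.

For an optimal arm on the threshold, the same weight reduces the odds of infeasibility to about $s^{-\gamma/2}$. These sum to order $n^{1-\gamma/2}$.

A spurious power of $s$ in either estimate would change the result. Appendix A therefore compares the numerator and denominator of the posterior at the same spatial scale, so that their volume factors cancel.

**Extension to bounded losses.** The same law holds without a parametric model.

**Theorem 5.** Let the arms have arbitrary loss distributions on $[0,1]$. Fix $\alpha,\tau\in(0,1)$ and $\gamma\in(0,1]$, take $\rho=c_\alpha$, and put
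$$V=\tau\Big(\frac1{1-\alpha}-\tau\Big).$$
Let $K\ge2$ vary with $n$ so that $N=n/K\to\infty$. Among policies with worst-case suboptimality regret $O(nN^{-\gamma/2})$, the least worst-case infeasibility regret and the least worst-case risk regret are both asymptotic to
$$\sqrt{\gamma V(K-1)n\log N}.$$
One horizon-dependent index policy attains both. The minimax total regret is asymptotic to $\sqrt{V(K-1)n\log(n/K)}$.

## 6. Conclusion

A risk constraint raises the minimax regret by a factor of order $\sqrt{\log n}$ and adds a boundary term to the Bayes regret. Exact posterior sampling attains both leading constants with a single fixed prior.

The guarantees are asymptotic, and we have not optimised the exponent $b$ for short horizons. The results for BW-TS assume a bounded parameter set and fixed $K$. It remains open whether a nonparametric posterior attains Theorem 5, and what the exact constants are under several constraints.

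# Supplementary Material

Throughout, $n$ is large. In Appendices A–D, the positive constants $c,C$ may depend on the model, $\Theta$, $K$, the priors and a fixed slack $\eta\in(0,1/2)$. They do not depend on $n$ or the instance. The constant in $O(\eta)$ does not depend on $\eta$. Our use of prior mass, change of measure and tests to bound posteriors goes back to Schwartz (1965).

## A. Proof of Theorem 1

**Estimates for the model.** For an arm with parameter $\theta$, let $S_s=\sum_{j\le s}(\phi(X_j)-\nabla\Psi(\theta))$. Let $L_s(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$. Since $I$ is uniformly positive definite and bounded on the convex set $\overline\Omega$, there are $0<\kappa\le\kappa'$ with
$$\kappa|v|^2\le\mathrm{KL}(\theta,\theta+v)\le\kappa'|v|^2,\qquad L_s(\theta+v)=e^{\langle v,S_s\rangle-s\mathrm{KL}(\theta,\theta+v)}.\tag{1}$$
Adding the two directed divergences gives $\langle v,\nabla\Psi(\theta+v)-\nabla\Psi(\theta)\rangle\ge2\kappa|v|^2$.

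The log moment generating function of $S_1$ is at most $C|v|^2$ near zero, uniformly over $\theta\in\Omega$. The Doob and Chernoff inequalities give
$$\mathbb P\Big(\max_{s\le m}|S_s|\ge y\sqrt m\Big)\le Ce^{-cy},\qquad \mathbb P(|S_s|\ge sy)\le Ce^{-cs\min(y,y^2)}.\tag{2}$$

For $f\in\{\mu,\rho\}$ and $k=\mathrm{KL}(\theta,\theta')$, Taylor expansion and Cauchy–Schwarz give $|f(\theta')-f(\theta)|\le\sqrt{2V_f(\theta)k}+Ck$. Hence
$$|f(\theta')-f(\theta)|\ge x\quad\Longrightarrow\quad\mathrm{KL}(\theta,\theta')\ge\frac{x^2}{2V_f(\theta)+Cx}.\tag{3}$$

By linear independence, $\mu$ and $\rho$ can locally be taken as two coordinates. Compactness then gives, for intervals $J_1,J_2$,
$$\operatorname{Leb}\{\theta\in\Omega:\mu(\theta)\in J_1,\ \rho(\theta)\in J_2\}\le C|J_1||J_2|.\tag{4}$$

**Estimates for the prior.** On $(0,\infty)$, the function $\psi$ is nondecreasing, and $\psi(tx)\le t^{b+1}\psi(x)$ for $t\ge1$. Fix a small $r_0>0$. For $\theta\in\Theta$, $x=\rho(\theta)-\tau$ and $r\le r_0$, put
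$$\bar w(\theta,r)=\begin{cases}1,&x\le0,\\ \psi(x+r),&x>0.\end{cases}$$
Thus $\bar w(\theta,r)\ge w(\theta)$. The ball $\mathsf B(\theta,r)\subset\Omega$ has two properties.

- **(P1)** It contains a ball of radius $cr$ on which $\mu\le\mu(\theta)$ and $\rho\le\rho(\theta)$. Indeed, linear independence supplies a direction in which both decrease at a uniform rate.
- **(P2)** If $x>0$, then for every $\zeta>0$ we have $w\ge c_\zeta\bar w(\theta,r)$ on all but a fraction $\zeta$ of the ball.

To see (P2), suppose first that $x\ge Cr$ for a large $C$. Then $\rho-\tau\ge x/2$ on the whole ball. Otherwise $x+r=O(r)$. The layer $\{0<\rho-\tau<c'r\}$ occupies a fraction $O(c')$ of the ball, and $w\ge\psi(c'r)$ outside it.

It follows that every sublevel set $A$ containing $\theta$ satisfies
$$\Pi(A\cap\mathsf B(\theta,r))\ge cr^d\bar w(\theta,r),\tag{5}$$
$$w(\theta+v)\le C\bar w(\theta,r)(1+|v|/r)^{b+1}\qquad\text{for }\theta+v\in A^c.\tag{6}$$
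Inequality (6) is trivial for feasible $\theta$. For infeasible $\theta$, all of $A^c$ is infeasible, so $w(\theta+v)\le\psi(x+C|v|)$ there.

*Proof of Theorem 1.* We combine Lemma 1 with Lemmas 2 and 3 below. Arms with $\Delta_i<n^{-1/2}$ contribute at most $\sqrt n$ in total. For the other arms we repeatedly use, for fixed $p$,
$$\Delta^{-1}\log^p(e+n\Delta^2)\le C\sqrt n\qquad(\Delta\ge n^{-1/2}).\tag{7}$$

For a suboptimal arm, choose $A=F\cap\{\mu\le\mu_1+\Delta_i/2\}$. Apply Lemma 2 to $A$ with $W=1$ and $k=c\Delta_i^2$. Apply Lemma 3(b) to $D=F\setminus A$ with $\varepsilon=c\Delta_i$. By (7),
$$\Delta_i\mathbb ET_{i,n}\le C\sqrt n+Cn^{1-\gamma/2}.$$
This proves the first claim.

Now let $i$ be infeasible and non-optimal, in either kind of instance. Put $x_i=\rho_i-\tau\ge\Delta_i$, and choose $A=\{\rho\le\rho_i-\Delta_i/2\}$. Lemma 3(a) gives $\Delta_iU(A^c)\le C\sqrt n$. On $A\setminus F$ we have $w\le w(\theta_i)$, so Lemma 2 gives $\Delta_i\mathbb EN_i(A\setminus F)\le C\sqrt n$.

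For the remaining set $F$, use (3) and $W=1/\psi(x_i)$ in Lemma 2:
$$x_i^2\,\mathbb EN_i(F)\le(1+\eta)\big(2V_\rho(\theta_i)+Cx_i\big)\log\frac{nx_i^2}{\psi(x_i)}+C.\tag{8}$$
If $x_i\ge n^{-1/2}\log n$, this gives $x_i\mathbb EN_i(F)\le C\sqrt n$.

Otherwise, the logarithm in (8) is at most $(\gamma/2)\log n+O(\log\log n)$. Also $V_\rho(\theta_i)\le V+o(1)$ uniformly, by Assumption 1(3). Therefore
$$x_i\mathbb EN_i(F)\le\sqrt{(1+\eta+o(1))\,\gamma V\log n\cdot\mathbb EN_i(F)}.$$
There are at most $K-1$ such arms, and their counts sum to at most $n$. Apply Cauchy–Schwarz and let $\eta\downarrow0$. ∎

**Lemma 2.** Let $\theta_i\in\Theta$ and let $D\subset\Omega$ be a nonempty Borel set. Suppose $0<k\le\inf_D\mathrm{KL}(\theta_i,\cdot)$ and $\sup_Dw\le Ww(\theta_i)$. Then
$$\mathbb EN_i(D)\le\frac{(1+\eta)\log^+(nkW)+C}{k}.$$

*Proof.* Put $\zeta=\eta/6$. Call $s\ge1$ *typical* if $|S_s|\le\zeta s\sqrt{\kappa k}$. For typical $s$ and $\theta_i+v\in D$, (1) gives $\langle v,S_s\rangle\le\zeta s\,\mathrm{KL}(\theta_i,\theta_i+v)$. Hence
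$$\int_DL_s\,d\Pi\le CWw(\theta_i)e^{-(1-2\zeta)sk}\int_{\mathbb R^d} e^{-\zeta\kappa s|v|^2}dv\le CWw(\theta_i)s^{-d/2}e^{-(1-2\zeta)sk}.$$
On $\mathsf B(\theta_i,r_0/\sqrt s)$ we have $L_s\ge ce^{-\zeta sk}$. By (5), this ball has prior mass at least $cs^{-d/2}w(\theta_i)$. Dividing,
$$\Pi_{i,s}(D)\le CWe^{-(1-3\zeta)sk}\le CWe^{-sk/(1+\eta)}.$$

Let $m=1+\lceil(1+\eta)\log^+(nkW)/k\rceil$. At most $m$ pulls are made with fewer than $m$ observations. By (2), the expected number of pulls made at atypical counts is at most $C/k$. At a typical count $s\ge m$, the sample lies in $D$ with probability at most $C/(nk)$, and there are at most $n$ rounds. Add these three bounds, using that $k$ is bounded above. ∎

**Lemma 3.** Let $A$ be a sublevel set containing $\theta=\theta_1\in\Theta$. Let $D\subset A^c$ lie at distance at least $\varepsilon$ from $\theta$, where $1/n\le\varepsilon\le\operatorname{diam}\Omega$. There is $p=p(d)$ such that:

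- **(a)** $U(D)\le C\varepsilon^{-2}\log^p(e+n\varepsilon^2)$.
- **(b)** If $\theta\in F$, then $U(D\cup F^c)\le C\varepsilon^{-2}\log^p(e+n\varepsilon^2)+Cn^{1-\gamma/2}$.
- **(c)** If the sum defining $U(D)$ is restricted to $s\ge\varepsilon^{-2}\log^{5/2}n$, the bound in (a) improves to $C\varepsilon^{-2}$.

*Proof.* By (5), $O_0\le C$, so consider $s\ge1$. Put $\ell=\log(e+n\varepsilon^2)$ and $\ell_s=\ell+|\log(s\varepsilon^2)|$. Define
$$G=\{|S_s|\le C_1\sqrt s\,\ell_s\text{ for all }1\le s\le n\}.$$
Apply (2) on each block $s\varepsilon^2\in[e^j,e^{j+1})$. For large enough $C_1\ge1$,
$$\mathbb P(G^c)\le C\sum_{j\in\mathbb Z}e^{-\ell-|j|}\le\frac{C}{n\varepsilon^2}.$$
Because of the truncation at $n$, the event $G^c$ contributes at most $C\varepsilon^{-2}$ to each bound.

Set $r=r_0/(\sqrt s\,\ell_s)$ and $R=\ell_s/\sqrt s$. On $G$ we have $L_s\ge c$ throughout $\mathsf B(\theta,r)$. By (5), $\int_AL_s\,d\Pi\ge cr^d\bar w(\theta,r)$ on $G$. Next,
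$$\mathbb E[L_s(\theta+v);G]\le Ce^{-|v|/R}.$$
For $|v|\le2C_1R/\kappa$ this follows from $\mathbb EL_s=1$. For larger $|v|$, (1) gives $L_s\le e^{-|v|/R}$ on $G$.

Now integrate over $v$, using (6) and $R/r=\ell_s^2/r_0$. With $p'=2(d+b+1)$,
$$\mathbb E[O_s(D);G]\le Cr^{-d}\int_{|v|\ge\varepsilon}(1+|v|/r)^{b+1}e^{-|v|/R}dv\le C\ell_s^{p'}e^{-\varepsilon\sqrt s/(2\ell_s)}.\tag{9}$$
If $\theta$ is feasible, then $w(\theta+v)\le\psi(C|v|)$ on $F^c$. The same calculation gives
$$\mathbb E[O_s(F^c);G]\le C\ell_s^{2d}\,\psi(\ell_s/\sqrt s).\tag{10}$$

To sum (9), write $t=s\varepsilon^2$. The terms with $t\le1$ total at most $C\ell^{p'}\varepsilon^{-2}$. For $t>1$ we have $\ell_s\le4\ell t^{1/4}$, so each term is at most $C\ell^{2p'}\exp(-t^{1/4}/(16\ell))$. Comparison with an integral proves (a) with $p=2p'+4$.

For (b) and (c), use $\ell_s\le C\log n$. In (10), the terms with $s\le n^{1/4}$ total $O(\sqrt n)$. Each later term is at most $C(\log n)^{2d+\gamma-b}s^{-\gamma/2}\le Cs^{-\gamma/2}$. This proves (b).

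Finally, the sum of (9) over $t\ge\log^{5/2}n$ is at most $C\varepsilon^{-2}(\log n)^{p'+2}\exp(-c\log^{1/4}n)$. This proves (c). ∎

## B. Proof of Theorem 2

We first justify Definition 4. Fix all arms except $i$. Local coordinates and a partition of unity show that the image of $V_f(\theta_i)q(\nu)\,d\theta_i$ under $(\mu,\rho)$ has a continuous density on $\mathbb R^2$. This density and its support are bounded uniformly in the other arms. Each $h(x)$ is obtained by integrating such densities over a line or half-line translated by $x$, and then over the other arms. Dominated convergence gives continuity.

*Proof of Theorem 2.* Take $\gamma=1$. Since $q$ is bounded and there are finitely many pairs of arms, error terms may be integrated against Lebesgue measure on $(\theta_1,\theta_i)\in\Theta^2$. By (4), gaps below $n^{-1/2}$ contribute $O(1)$, so we discard them.

Put $\delta=\mu_i-\mu_1$ in a feasible instance and $\delta=\rho_i-\rho_1$ in an infeasible one. For $\delta>0$, let the *scale* $\varepsilon$ be the integer power of $1+\eta$ with
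$$(1+\eta)\varepsilon\le\delta<(1+\eta)^2\varepsilon.$$
Apply Lemma 1 with the following sets.

| Case | Condition | $A$ |
|---|---|---|
| I | feasible instance, $\delta\ge\Delta_i$ | $F\cap\{\mu\le\mu_i-\varepsilon\}$ |
| II | feasible instance, $\delta<\Delta_i$ | $F$ |
| III | infeasible instance | $\{\rho\le\rho_i-\varepsilon\}$ |

Case I contains all suboptimal arms, and Case II contains all deceivers. In Cases I and III there are $O(\log n)$ scales, and their sum is bounded. At scale $\varepsilon$, we have $\Delta_i\le C\varepsilon$, and the pairs have measure $O(\varepsilon)$.

**The terms $N_i(A)$.** For a suboptimal arm take $(D,f)=(A,\mu)$. In Case III take $(D,f)=(A\setminus F,\rho)$. Lemma 2 with $W=1$, together with (3), gives
$$\Delta_i\mathbb EN_i(D)\le(1+O(\eta))\frac{2V_f(\theta_i)\log(n\Delta_i^2)}{\Delta_i}+\frac C{\Delta_i}+C\log n.$$
For a deceiver, (8) gives
$$\Delta_i\mathbb EN_i(F)\le(1+\eta)\frac{2V_\rho(\theta_i)\log(n\Delta_i)}{\Delta_i}+\frac{C\log\log n}{\Delta_i}+C\log n.$$
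The two coefficients in $\Lambda(q)$ come from
$$\int_{n^{-1/2}}^1\frac{2\log(nx^2)}x\,dx=\tfrac12\log^2n,\qquad\int_{n^{-1/2}}^1\frac{2\log(nx)}x\,dx=\tfrac34\log^2n.\tag{11}$$
Gaps above any fixed constant contribute $O(\log n)$. By continuity of the gap densities, these terms total at most $((1+O(\eta))\Lambda(q)+o(1))\log^2n$.

We have not yet counted infeasible non-deceivers in Cases I and II, or $N_i(F)$ in Case III. For these arms, both $\delta$ and $x=\rho_i-\tau$ are positive. Lemma 2 with $W\le n$ bounds each contribution by $C\log n/\max(x,\delta)$. By (4), $(x,\delta)$ has a bounded density, so the integral is $O(\log n)$.

It remains to show that the terms $\Delta_iU(A^c)$ contribute $o(\log^2n)$. We use Lemmas 4 and 5 below, and the subadditivity of $z\mapsto\min(n,z)$. The terms with $s=0$ contribute $O(1)$. Write $R_s=\sqrt{(\log n)/s}$.

**The set $F^c$ in Cases I and II.** Fix $\theta_i$ and, in Case I, the scale. Then $A\subset F$ is fixed, and Lebesgue measure on $A$ is at most $C\Pi$. Lemma 5 and (4) give
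$$\int_AU(F^c)\,d\theta_1\le C+C\sum_{s=1}^nR_s\psi(R_s)=O(\log n).$$
The terms with $s\le\log n$ total $O(\log n)$. For the others we used $\int_1^\infty dt/(t\log^b(e\sqrt t))<\infty$. After weighting by the gap and summing over scales, the contribution is $O(\log n)$.

**The set $D=F\setminus A$ in Case I.** Choose $r=c\varepsilon\le r_0$ with $c$ small. Then $D$ is at distance at least $r$ from $\theta_1$. Moreover $\mathsf B(\theta_1,r)\subset A$ whenever $\rho_1\le\tau-\varepsilon$.

Lemma 5 and (4) give $\int_A\mathbb E\min(n,O_s(D))\,d\theta_1\le CR_s$. For any $M\ge1$, the terms with $s\le M/r^2$ therefore contribute at most
$$C\varepsilon\sum_{s\le M/r^2}R_s\le C\sqrt{M\log n}$$
at scale $\varepsilon$. We choose $M$ according to the scale.

- If $\varepsilon\ge(\log n)^{-p}$, take $M=\log^{5/2}n$. By Lemma 3(c), the later terms contribute $O(1)$. There are $O(\log\log n)$ such scales.
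- If $\varepsilon<(\log n)^{-p}$, take $M=1$. For pairs with $\rho_1\le\tau-\varepsilon$, the later terms contribute $O(1)$ by Lemma 4. The other pairs have measure $O(\varepsilon^2)$ by (4). By Lemma 3(a), they contribute $O(\varepsilon\log^pn)=O(1)$.

The total is $O(\log^{7/4}n\,\log\log n)$.

**Case III.** Again choose $r=c\varepsilon\le r_0$ with $\mathsf B(\theta_1,r)\subset A$. By Lemma 4, the terms with $s\ge r^{-2}$ contribute $O(1)$ per scale.

For $s<r^{-2}$, fix $\theta_i$ and put $y=\rho_i-\varepsilon-\tau\ge\eta\varepsilon$. Note that $y$ is comparable to $\rho_1-\tau+r$. By (P2), there is a set $Z=-Z\subset\mathsf B(0,r)$, of volume at least $cr^d$, on which $w(\theta_1+v)\ge c\psi(y)$. The linear term in (1) averages to zero over $Z$. Jensen's inequality therefore gives
$$\frac1{|Z|}\int_ZL_s(\theta_1+v)\,dv\ge e^{-\kappa'sr^2}\ge c.$$
Hence every nonnegative function $H$ of $s$ observations satisfies
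$$\mathbb E_{\theta_1}H\le\frac{C}{r^d\psi(y)}\int_{A\cap\mathsf B(\theta_1,r)}\mathbb E_\theta H\ \Pi(d\theta).$$

Take $H=\min(n,O_s(A^c))$ and integrate over the values of $\theta_1$ at this scale. By Fubini's theorem, Lemma 5 and (4), the result is at most
$$C\,\frac{R_s\psi(y+R_s)+1/n}{\psi(y)}\le CR_s+\frac{CR_s^2}{\psi(y)}.$$
Here we used $\psi(y+R)\le C(\psi(y)+R)$.

The integral of $1/\psi(y)$ over $\theta_i$ is at most $C\log^{b+1}(C/\varepsilon)$. Summing over $s<r^{-2}$ and multiplying by the gap gives
$$C\sqrt{\log n}+C\varepsilon\log^{b+2}(C/\varepsilon)\log n.$$
The sum over scales is $O(\log^{3/2}n)$. Letting $\eta\downarrow0$ completes the proof. ∎

**Lemma 4.** Let $\theta=\theta_1\in\Theta$ and $r\le r_0$. Suppose the sublevel set $A$ contains $\mathsf B(\theta,r)$. If $\theta$ is feasible, suppose also that this ball lies in $F$. Then every $\mathbb EO_s(A^c)$ is at most a constant depending on $r$, and
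$$\sum_{s\ge r^{-2}}\mathbb EO_s(A^c)\le Cr^{-2}.$$

*Proof.* Put $J=\int_AL_s\,d\Pi$. A change of measure gives
$$\mathbb E_\theta O_s(A^c)=\int_{A^c}\mathbb E_{\theta'}[1/J]\ \Pi(d\theta').$$
Let $r'=\kappa r/(4\kappa')$. The cap $\{v:|v|\le r',\ \langle v,S_s\rangle\ge r'|S_s|/2\}$ occupies at least a fixed fraction of $\mathsf B(0,r)$. By (1), and by (P2) if $\theta$ is infeasible,
$$J\ge cr^d\bar w(\theta,r)\exp\big(r'|S_s|/2-\kappa'sr'^2\big).$$
For $\theta'=\theta+v\in A^c$, put $\hat v=v/|v|$. Then
$$\log\mathbb E_{\theta'}e^{-r'\langle\hat v,S_s\rangle/2}=s\,\mathrm{KL}\big(\theta',\theta'-\tfrac{r'}2\hat v\big)-\tfrac{sr'}2\langle\hat v,\nabla\Psi(\theta')-\nabla\Psi(\theta)\rangle\le\tfrac14\kappa'sr'^2-\kappa sr'|v|.$$
Since $|v|\ge r$, we have $\frac54\kappa'r'\le\frac12\kappa|v|$. Using (6) and rescaling $v$ by $r$,
$$\mathbb EO_s(A^c)\le C\int_{1\le|v|\le C/r}|v|^{b+1}e^{-csr^2|v|}\,dv.$$
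Both claims follow. ∎

**Lemma 5.** For every Borel $D\subset\Omega$ and $s\ge1$,
$$\int_A\mathbb E_\theta\min(n,O_s(D))\,\Pi(d\theta)\le\Pi\{\theta'\in D:\operatorname{dist}(\theta',A)\le CR_s\}+C/n.$$

*Proof.* Let $m_A$ and $m_D$ be the densities of $s$ observations, integrated against $\Pi$ over $A$ and $D$ respectively. Since $O_s(D)=m_D/m_A$, the left side equals $\int\min(nm_A,m_D)$. This is at most $\Pi(D)$, which settles the case $s\le\log n$.

For larger $s$, let $E$ be the event that the sample mean of $\phi$ lies within $C_2R_s$ of $\nabla\Psi(A)$. For large $C_2$, (2) gives $\mathbb P_\theta(E^c)\le Cn^{-2}$ on $A$. Since $|\nabla\Psi(\theta')-\nabla\Psi(\theta)|\ge2\kappa|\theta'-\theta|$, it also gives $\mathbb P_{\theta'}(E)\le Cn^{-2}$ when $\operatorname{dist}(\theta',A)>C_2R_s/\kappa$. Bound the minimum by $m_D$ on $E$ and by $nm_A$ on $E^c$. ∎

## C. Proofs of Theorem 3 and Proposition 1

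*Proof of Theorem 3.* Take $A=\{u\le u(\theta_1)+\varepsilon\}$ with $\varepsilon$ small. Since $\rho_1\ne\tau$, Lemma 4 applies for some fixed $r>0$, and so $U(A^c)=O(1)$. Lemma 2 with $W=1/w(\theta_i)$ gives
$$\limsup_n\frac{\mathbb ET_{i,n}}{\log n}\le\frac{1+\eta}{\inf_A\mathrm{KL}(\theta_i,\cdot)}.$$
The score $u$ is lower semicontinuous on the compact set $\overline\Omega$. The limit of the denominator as $\varepsilon\downarrow0$ is therefore at least $\mathcal K_i$. ∎

*Proof of Proposition 1.* Consider instances in a small fixed neighbourhood of $\nu^\circ$ with $\tau-n^{-1/2}\le\rho_1\le\tau$.

For a strictly feasible arm, the proof of Lemma 4 needs only a bounded prior density that is bounded below near that arm. Apply it to arm 2 with $A=F$, and use Markov's inequality and (2). With probability at least $1/2$, the observation sequences satisfy both
$$\inf_s\Pi_{2,s}(F)\ge c\qquad\text{and}\qquad\max_{s\le n}|S_s|\le C\sqrt n\ \text{ for arm 1}.$$

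Condition on such sequences, and let $n/2\le s\le n$. By (1), the integral of $L_s$ against the prior of arm 1 is at most $Cn^{-d/2}$. There is an infeasible ball of radius $c/\sqrt n$ within $C/\sqrt n$ of $\theta_1$, and $L_s\ge c$ on it. Hence $\Pi_{1,s}(F^c)\ge c$.

Thus another arm is played with probability at least $c$ whenever arm 1 has at least $n/2$ observations. With $Y=n-T_{1,n}$, there are at least $n/2-1-Y$ such rounds. So $\mathbb EY\ge c(n/2-1-\mathbb EY)$, and the suboptimality regret is $\Omega(n)$.

If $q(\nu^\circ)>0$, these instances have $q$-probability at least $cn^{-1/2}$. ∎

## D. Proof of Theorem 4

Both parts use Lemma 6 below. Put $v_f=I^{-1}\nabla f/V_f$. A small displacement $xv_f(\theta)$ changes $f$ by $x+O(x^2)$. Its divergence, in either direction, is $(1+O(|x|))x^2/(2V_f(\theta))$.

*Proof of Part 1.* Choose $\theta_0\in\Theta$ on the threshold, and put $V_0=V_\rho(\theta_0)$. By linear independence, there is $\theta^\sharp\in\Theta$ on the threshold with $\mu(\theta^\sharp)>\mu(\theta_0)$. Write $\lambda=\lambda_n$, and set
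$$x=(1-\eta)\sqrt{\frac{2V_0(K-1)\lambda}n},\qquad m=\frac{(1+\eta)n}{K-1}.$$
In the instance $\nu$, arm 1 has parameter $\theta^\sharp$ and all other arms have parameter $\theta_0+xv_\rho(\theta_0)$. The latter are deceivers with gap $(1+o(1))x$.

For $i\ge2$, obtain $\nu^{(i)}$ by moving arm $i$ to $\theta_0$. Arm 1 is then suboptimal by a fixed amount. Markov's inequality gives
$$\mathbb P_{\nu^{(i)}}(T_{1,n}\ge\eta n)\le Ce^{-\lambda}.$$
The divergence $k$ between the two laws of arm $i$ satisfies
$$mk=(1+o(1))(1+\eta)(1-\eta)^2\lambda\le(1-\eta)\lambda.$$
Lemma 6 yields $\mathbb P_\nu(T_{1,n}\ge\eta n,\ T_{i,n}\le m)=o(1)$, uniformly in $i$.

On every sample path, at least a fraction $\eta/(1+\eta)$ of the arms $i\ge2$ have $T_{i,n}\le m$. Averaging over $i$ gives $\mathbb P_\nu(T_{1,n}\ge\eta n)=o(1)$. Hence
$$\mathcal R_n^{\rm inf}(\nu)\ge(1-\eta-o(1))nx.$$

For the risk regret, move arm 1 to $\theta^\sharp+n^{-2}v_\rho(\theta^\sharp)$. The instance becomes infeasible, arm 1 remains optimal, and the other gaps remain $(1+o(1))x$. The law of the history changes by $o(1)$ in total variation, so the same bound holds. Finally let $\eta\downarrow0$ and $V_0\to V$. ∎

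*Proof of Part 2.* It suffices to consider horizons at which $\mathcal B_n\le\log^3n$.

**Instances near a change of optimal arm.** Fix an arm $i$. Restrict attention to instances with $q(\nu)\ge\eta$ and $|\rho_j-\tau|\ge\eta$ for all $j\ne i$. When another arm is feasible, let $\mu_{-i}$ be the least mean among the other feasible arms. Consider three disjoint types.

| Type | Further conditions | $f$ | $y$ | $g$ |
|---|---|---|---|---|
| sub | another arm is feasible, $\rho_i\le\tau-\eta$ | $\mu$ | $\mu_{-i}$ | $\eta x$ |
| inf | another arm is feasible, $\mu_i\le\mu_{-i}-\eta$ | $\rho$ | $\tau$ | $\eta/2$ |
| risk | no other arm is feasible | $\rho$ | $\min_{j\ne i}\rho_j$ | $\eta x$ |

Here $x=f(\theta_i)-y$ is the gap of arm $i$, and we require $x\in[n^{-1/2+\eta},n^{-\eta}]$. By (4), the restrictions reduce each weighted gap density on this interval by at most $O(\eta)$.

**Alternatives.** Form $\nu'$ by replacing $\theta_i$ with a point $\theta_i'$ of the ball
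$$\mathsf B\big(\theta_i-(1+2\eta)xv_f(\theta_i),\ c_0\eta x\big),$$
where $c_0$ is small and independent of $\eta$. For large $n$,
$$y-f(\theta_i')\in[\eta x,3\eta x],\qquad k:=\mathrm{KL}(\theta_i,\theta_i')=(1+O(\eta))\frac{x^2}{2V_f(\theta_i)},\qquad q(\nu')\ge\frac\eta2.$$
In $\nu'$, arm $i$ is optimal and every other arm has gap at least $g$.

Let $\overline{\mathcal R}(\nu)$ be the average of $\mathcal R_n(\nu')$ over the ball. Fix $\nu'$ and put $x'=y-f(\theta_i')$. Every $\theta_i$ that can produce $\nu'$ lies within $Cx'$ of $\theta_i'$, and its ball has volume at least $c(x')^d$. Fubini's theorem therefore gives
$$\int\overline{\mathcal R}(\nu)\,d\nu\le C\int_{q\ge\eta/2}\mathcal R_n(\nu')\,d\nu'\le C\log^3n.$$
Consequently, the integral of $(\log n)/x$ over the instances with $\overline{\mathcal R}(\nu)>n^\eta/x$ is $o(1)$. We discard them.

**Change of measure.** Each remaining instance has an alternative with $\mathcal R_n(\nu')\le n^\eta/x$. For this alternative,
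$$\mathbb E_{\nu'}[n-T_{i,n}]\le ne^{-\lambda},\qquad\lambda:=\log(n^{1-\eta}xg)\ge\eta\log n-C.$$
Put $m=(1-\eta)\lambda/k=o(n)$. Then $\mathbb P_{\nu'}(T_{i,n}\le m)\le2e^{-\lambda}$. Lemma 6 gives $\mathbb P_\nu(T_{i,n}\le m)=o(1)$ uniformly, and so
$$x\,\mathbb E_\nu T_{i,n}\ge(1-O(\eta))\frac{2V_f(\theta_i)\lambda}{x}.$$
Up to an error $\eta\log n+O(1)$, $\lambda$ equals $\log(nx^2)$ for types sub and risk, and $\log(nx)$ for type inf. Integrate, sum over arms and types, and use (11):
$$\liminf_n\frac{\mathcal B_n}{\log^2n}\ge\Lambda(q)-O(\eta).$$
Let $\eta\downarrow0$. ∎

The next lemma is the change-of-measure argument of Lai and Robbins (1985).

**Lemma 6.** Suppose $\nu,\nu'$ differ only in arm $i$. Under $\nu$, let the one-observation log likelihood ratio have mean $k$ and variance at most $Ck$. Suppose $mk\le(1-\eta)\lambda$, and let $E$ be an event of the first $n$ rounds with $\mathbb P_{\nu'}(E)\le Ce^{-\lambda}$. Then
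$$\mathbb P_\nu(E,\ T_{i,n}\le m)\le Ce^{-\eta\lambda/2}+\frac{4C}{\eta^2\lambda}.$$
The variance condition holds in our model by (1).

*Proof.* By Kolmogorov's inequality, the first $m$ partial sums of the log likelihood ratios stay below $(1-\eta/2)\lambda$, except with probability at most $4C/(\eta^2\lambda)$. When they do and $T_{i,n}\le m$, the likelihood ratio of the history is at most $e^{(1-\eta/2)\lambda}$. Change measure on this part of $E$. ∎

## E. Proof of Theorem 5

Put $\beta=1-\alpha$. Constants in this appendix do not depend on $K$.

**Lower bound.** Repeat the proof of Theorem 4(1). Replace $\theta^\sharp$ by the point mass at $\tau$, replace $\theta_0$ by $\mathrm{Bernoulli}(\beta\tau)$, and give the deceivers the law $\mathrm{Bernoulli}(\beta(\tau+x))$. Their CVaRs are $\tau$, $\tau$ and $\tau+x$. The first two means differ by $\alpha\tau$. The relevant divergence is $(1+o(1))x^2/(2V)$, and the variance condition of Lemma 6 holds.

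The averaging argument is uniform in $K$, and $x\to0$ when $\lambda=O(\log N)$. For the risk regret, move mass $n^{-2}$ of arm 1 from $\tau$ to $1$. Take $\lambda=(\gamma/2)\log N$ for the tradeoff, and $\lambda=\frac12\log(N/\log N)$ for the total regret.

**The policy.** Let $\lambda=(\gamma/2)\log N$ and $\lambda_s=\lambda+\log\lambda+|\log(s/N)|$. Define
$$a_s=2\sqrt{\frac{\log^+(N/s)}s},\qquad z_s=\sqrt{\frac{2V(1+1/\lambda)\lambda_s}s}+\frac{\lambda_s}{\beta s}.$$
The bonus $a_s$ is of the type used by Audibert and Bubeck (2009).

Let $\hat\mu$ and $\hat c$ be the empirical mean and CVaR of an arm with $s$ observations. Call the arm *plausible* if $\hat c\le\tau+z_s$. Its index is $\hat\mu-a_s$ if it is plausible, and $2+(\hat c-a_s/\beta)^+$ otherwise. Play each arm once, and then always play an arm of least index.

**A feasible arm stays plausible.** Let $v\in[0,1]$ attain the minimum in Definition 1 for a feasible arm. The variable $Z=v+(X-v)^+/\beta$ lies in $[0,1/\beta]$ and has mean at most $\tau$. Its sample mean is at least $\hat c$.

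By convexity, the positive exponential moments of $Z$ are at most those of the law on $\{0,1/\beta\}$ with mean $\tau$. That law has variance $V$. The maximal Bernstein inequality gives
$$\mathbb P\Big(\max_{s\le m}\sum_{j\le s}(Z_j-\tau)>\sqrt{2Vmy}+y/\beta\Big)\le e^{-y}.$$
Apply this on the blocks with endpoints $N(1+1/\lambda)^j$, $j\in\mathbb Z$, taking $y$ to be the least $\lambda_s$ in the block. The probability that the arm is ever implausible is at most
$$\frac{Ce^{-\lambda}}{\lambda}\sum_{j\in\mathbb Z}(1+1/\lambda)^{-|j|}\le Ce^{-\lambda}.\tag{12}$$

**Estimation errors.** Let $D_{i,s}$ be the uniform distance between the empirical and true distribution functions of arm $i$. The errors in its mean and CVaR are at most $D_{i,s}$ and $D_{i,s}/\beta$.

Massart (1990) proved that $\mathbb P(D_{i,m}>y)\le2e^{-2my^2}$, which implies $\mathbb E\exp(mD_{i,m}^2)\le3$. Since $sD_{i,s}$ is a submartingale, Doob's inequality gives
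$$\mathbb P\Big(\max_{s\le m}sD_{i,s}\ge y\Big)\le3e^{-y^2/m}.\tag{13}$$
Define
$$Y=\sup_s(D_{1,s}-a_s)^+,\qquad H_i=\sup_s\frac{sD_{i,s}}{\sqrt N(1+s/N)^{2/3}}.$$
Applying (13) on blocks with endpoints $2^jN$ gives
$$\mathbb P(Y>y)\le3\sum_{j\in\mathbb Z}\min(1,2^j)e^{-2^jNy^2/4},\qquad\mathbb P(H_i>y)\le3\sum_{j\ge0}e^{-cy^22^{j/3}}.$$
Thus $\mathbb EY\le C/\sqrt N$ and $\mathbb EH_i^3\le C$.

Let $s_i=T_{i,n}-1$, and omit arms with $s_i=0$ from the sums below. We have $\sum_is_i\le n$, $sa_s\le2\sqrt N$, and $Ht^{2/3}\le H^3+t$. Hence
$$\Xi:=\sum_is_i(D_{i,s_i}+a_{s_i}+Y)\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le C\sqrt{Kn}.\tag{14}$$

**The regrets.** Compare each non-optimal arm with arm 1 at the time of its last pull.

Suppose the instance is feasible and arm 1 is always plausible. A suboptimal arm $i$ must then be plausible when played, and $\Delta_i\le D_{i,s_i}+a_{s_i}+Y$. By (12) and (14),
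$$\mathcal R_n^{\rm sub}\le K+C\sqrt{Kn}+Cne^{-\lambda}=O(nN^{-\gamma/2}).$$

Now let $i$ be infeasible and non-optimal. If it is plausible at its last pull, then $\Delta_i\le z_{s_i}+D_{i,s_i}/\beta$. If it is not, then arm 1 is also implausible, and comparing their indices gives
$$\Delta_i\le\rho_i-\rho_1\le(D_{i,s_i}+a_{s_i}+Y)/\beta.$$
Both remaining regrets are therefore at most
$$K+\mathbb E\,\Xi/\beta+\mathbb E\sum_{i\ne1}s_iz_{s_i}.$$
Finally, $\sqrt{s|\log(s/N)|}\le\sqrt N(1+s/N)$ and $\lambda_s\le C\log N+s/N$. Cauchy–Schwarz gives
$$\sum_{i\ne1}s_iz_{s_i}\le(1+o(1))\sqrt{2V(K-1)n\lambda}+C\sqrt{Kn}.$$
Since $\lambda\to\infty$, the terms of order $\sqrt{Kn}$ are negligible. Substituting $\lambda=(\gamma/2)\log N$ proves the upper bound, and $\gamma=1$ gives the total regret. ∎
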